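# Sharp Variation Bounds for Interior Proximal Methods in Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira proved that interior proximal methods converge for quasiconvex functions on the nonnegative orthant. We determine how far this can be strengthened for separable Bregman distances whose kernel $\theta$ lies between the quadratic and the logarithmic one. This means that near zero, up to constant factors, $\theta''(t)$ is nonincreasing and $t^2\theta''(t)$ is nondecreasing. Suppose that $\theta(0+)$ is finite and that $n\ge2$ is fixed. For sequences that start at $(1,\dots,1)$ and stay in $(0,2]^n$, the worst-case length of a polygon through $N+1$ iterates, taken in order, has the exact order
$$\int_{2^{-N}}^1\sqrt{\theta''(t)}\,dt+\Big(N\int_0^{2^{-N}}t\,\theta''(t)\,dt\Big)^{1/2}.$$
For $n\geq2$ and $1\le p\le2$, the steps of every bounded proximal sequence are $p$-summable if and only if $\int_0^1(t^2\theta'')^{p/2}\,dt/t$ is finite. The case $p=1$ characterizes finite length. If $\theta(0+)$ is infinite, bounded sequences need not converge, and for $n\ge3$ their steps need not be summable to any power. The lower bounds are attained by $C^\infty$ convex functions with suitable parameters tending to zero.

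**Keywords:** Proximal point method, quasiconvex functions, Bregman distances, self-contracted sequences, lower bounds.

## 1 Introduction

This paper determines how much the iterates of an interior proximal method can oscillate when the objective function is quasiconvex.

The problem is
$$\min\{f(x):x\ge0\},\tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Given $x^0\in\mathbb R^n_{++}$ and parameters $\lambda_k>0$, the method of Papa Quiroz and Oliveira [13] chooses any $x^k$ with
$$0\in\widehat\partial\big(f+\lambda_kd(\cdot,x^{k-1})\big)(x^k).\tag{1.2}$$
Here $\widehat\partial$ is the regular subdifferential and $d$ is a proximal distance in the sense of Auslender and Teboulle [3]. Theorem 4.3 of [13] gives the convergence of $\{x^k\}$ for quasiconvex $f$. It requires a feasible point at least as good as all the iterates, and an induced distance in the class $\mathcal F_+(\mathbb R^n_+)$, which in particular is finite on the boundary. It gives no estimate on the path that the iterates follow.

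For the Euclidean distance much more is known. Manselli and Pucci [12] bounded the length of steepest descent curves of quasiconvex functions. Daniilidis, Ley and Sabourau [8] introduced self-contracted curves. Daniilidis et al. [6] proved that the bounded ones have finite length in $\mathbb R^n$, and applied this to the proximal method. The length theorem was extended to Riemannian manifolds [7], to finite dimensional normed spaces [14] and, by Zolotov [15], to a large class of metric spaces.

These results do not cover a Bregman distance near the boundary, where it is neither symmetric nor comparable to a squared metric. In that setting Bolte and Pauwels [4] constructed a special Legendre function for which mirror descent does not converge, and Gilbert, Gonzaga and Karas [10] found zigzagging central paths. Recent work treats convergence of the iterates for separable kernels [5] and guarantees for logarithmic barriers [9]. We ask the following question: for a given kernel, what is the best bound on the path that holds for every quasiconvex function?

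For $\theta\in C^2(0,\infty)$ with $\theta''>0$, put
$$\delta(z,y)=\theta(z)-\theta(y)-\theta'(y)(z-y),\qquad D(x,y)=\sum_{i=1}^n\delta(x_i,y_i).$$
We measure the oscillation of a sequence by
$$V_N=\sup_{k_0<\dots<k_N}\ \sum_{l=1}^N\|x^{k_l}-x^{k_{l-1}}\|,$$
so that $\sup_NV_N$ is its length. The answer involves the quantities
$$I_p=\int_0^1\big(t^2\theta''(t)\big)^{p/2}\frac{dt}t,\qquad
\Lambda_N=\int_{2^{-N}}^1\sqrt{\theta''(t)}\,dt+\Big(N\int_0^{2^{-N}}t\,\theta''(t)\,dt\Big)^{1/2}.\tag{1.3}$$
Since $I_2=\delta(0+,1)$, the condition $I_2<\infty$ is exactly the finiteness on the boundary assumed in [13]. The number $I_1$ is the distance from $1$ to $0$ in the Hessian metric studied in [1]. The expression $\Lambda_N$ has the form of Holmstedt's formula [11] for the pair $(\ell^1,\ell^2)$.

For kernels between the quadratic and the logarithmic one (Assumption B below), and for $d=D$, we prove the following.

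- **The sharp order of the variation.** If $I_2<\infty$, every bounded sequence generated by (1.2) has $V_N=O(\Lambda_N)$. For $n\ge2$ and each $N$, a convex function attains this order. The function can be $C^\infty$ if we choose the parameters. It can be Lipschitz for any prescribed parameters with $\sum1/\lambda_k=\infty$.

- **An integral test for the steps.** Let $p\ge1$ and $n\ge2$, with $n\ge3$ if $p>2$. Then $\sum\|x^k-x^{k-1}\|^p$ is finite for all bounded sequences and all quasiconvex $f$ if and only if $I_{\min\{p,2\}}<\infty$. In particular, finite length is guaranteed exactly when the boundary is at finite Hessian distance.

- **The limits of the theory in [13].** If $I_2=\infty$ and $n\ge 2$, convergence can fail for a smooth convex function with minimizers. Inside $\mathcal F_+(\mathbb R^n_+)$, every number in $[1,2)$ is the critical summability exponent of some Bregman distance.

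The upper bound on $V_N$ also holds for every proximal distance whose induced distance is $D$.

The main difficulty is the upper bound. We start from an idea of Zolotov [15, Lemma 11]: a long self-contracted sequence in a metric space contains many points that are far from being aligned. We prove a version of this that needs neither symmetry nor the triangle inequality. That is not yet enough, because such configurations do occur when a coordinate falls through many orders of magnitude. We control these falls by the later rises of the same coordinate, which are exponentially more expensive.

Section 2 collects definitions and scalar inequalities. Section 3 proves the upper bounds. Section 4 constructs the examples and completes the classification. Section 5 discusses what remains open.

## 2 Basic Results

### 2.1 Proximal Sequences

We use two assumptions.

**Assumption A.** The function $f$ is proper, lower semicontinuous, quasiconvex and bounded from below.

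**Assumption B.** The kernel $\theta\in C^2(0,\infty)$ has $\theta''>0$, and there is $\kappa\ge1$ such that
$$\theta''(t)\le\kappa\,\theta''(s)\quad\text{and}\quad s^2\theta''(s)\le\kappa\,t^2\theta''(t)\qquad(0<s\le t\le1).\tag{2.4}$$

By continuity, (2.4) then holds on any interval $(0,b]$, with a larger $\kappa$. The kernels $t^2$, $t\log t$, $-t^\alpha$ with $0<\alpha<1$, and $-\log t$ satisfy Assumption B. So do their positive combinations.

For a proximal distance $d$ and $y\in\mathbb R^n_{++}$, the function $d(\cdot,y)$ is strictly convex and $C^1$ on $\mathbb R^n_{++}$, with minimum at $y$ [13, Definition 4.1]. We say that $d$ *induces* $D$ if
$$\langle z-x,\nabla_1d(x,y)\rangle\le D(z,y)-D(z,x)\qquad(x,y,z\in\mathbb R^n_{++}).\tag{2.5}$$
When $\theta'(0+)=-\infty$, the function $D$ is itself a proximal distance. It induces $D$ by the identity
$$\delta(z,u)-\delta(z,v)=\delta(v,u)+(z-v)\big(\theta'(v)-\theta'(u)\big).\tag{2.6}$$
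The $\varphi$-divergences and the second order homogeneous distances treated in [3] induce $D$ with $\theta$ a multiple of $t\log t$ or of $t^2$.

**Definition 2.1** A *proximal sequence* is a sequence $\{x^k\}\subset\mathbb R^n_{++}$ satisfying (1.2), that is,
$$g^k:=-\lambda_k\nabla_1d(x^k,x^{k-1})\in\widehat\partial f(x^k)\qquad(k\ge1).$$
If the method stops, we continue the sequence as a constant.

**Definition 2.2** A finite or infinite sequence in $\mathbb R^n_{++}$ is *self-contracted* if $D(x^m,x^k)\le D(x^m,x^j)$ whenever $j\le k\le m$.

This property passes to subsequences.

**Proposition 2.1** *If Assumption A holds and $d$ induces $D$, then every proximal sequence satisfies $\langle g^k,x^m-x^k\rangle\le0$ for $m\ge k$, and is self-contracted.*

**Proof.** By [13, Theorem 2.4], if $g\in\widehat\partial f(x)$ and $f(y)\le f(x)$, then $\langle g,y-x\rangle\le0$. When $x^k\ne x^{k-1}$, strict convexity gives $\langle g^k,x^{k-1}-x^k\rangle>0$, and hence $f(x^k)<f(x^{k-1})$. Thus $f(x^m)\le f(x^k)$ for $m\ge k$, which gives the first assertion. By (2.5), $D(x^m,x^k)\le D(x^m,x^{k-1})$. ■

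### 2.2 Scalar Inequalities

Suppose that (2.4) holds on $(0,b]$ and that $I_2<\infty$. For $r>0$ define
$$\sigma_r(t)=\int_0^t\min\Big\{\sqrt{\theta''(s)},\ \frac{s\,\theta''(s)}r\Big\}\,ds.$$
Fix $M\ge1$. We call a move from $v$ to $z$ *deep* if
$$\delta(z,v)>8\kappa M\,\theta''(v)(z-v)^2.$$
Recall that $\delta(z,v)$ is the integral of $\theta''(t)|t-z|$ over the interval between $z$ and $v$.

**Lemma 2.1** *Let $u,v,z\in(0,b]$.*

**a.** *If $v$ lies between $u$ and $z$, then $\delta(z,u)-\delta(z,v)\ge\delta(v,u)$. If also the move from $v$ to $z$ is not deep, then*
$$\delta(z,u)-\delta(z,v)\ge\frac{\sqrt{\delta(v,u)\,\delta(z,v)}}{8\kappa\sqrt M}.$$

**b.** *If the move from $v$ to $z$ is deep, then*
$$\sqrt{\delta(z,v)}\le2r+3\sqrt\kappa\,\big(\sigma_r(e^{-M}v)-\sigma_r(z)\big).$$

**c.** *In all cases, $\sigma_r(e^{-M}v)-\sigma_r(z)\le2e^{-M/2}\sqrt{\delta(v,z)}$.*

**Proof. a.** Put $G=|\theta'(v)-\theta'(u)|$. By (2.6), the difference on the left equals $\delta(v,u)+|z-v|G$. This gives the first claim.

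If $u\le2v$, then $\theta''\ge\theta''(v)/(4\kappa)$ between $u$ and $v$. Hence
$$\delta(v,u)\le|u-v|G\le4\kappa G^2/\theta''(v),$$
and so $\delta(v,u)\delta(z,v)\le32\kappa^2MG^2(z-v)^2$.

If $u>2v$, then $z\le v$ and $\delta(v,u)\ge\delta(v,2v)\ge v^2\theta''(v)/(8\kappa)$. Hence $\delta(z,v)\le64\kappa^2M\,\delta(v,u)$. The second claim follows in both cases.

**b.** If $z\ge v$, then $\delta(z,v)\le\kappa\theta''(v)(z-v)^2/2$. A deep move therefore has $z<v$. Put $y=e^{-M}v$. We have
$$\int_{\max\{z,y\}}^v\theta''(t)(t-z)\,dt\le4\kappa M\,\theta''(v)(v-z)^2.$$
For $z\ge v/2$ this follows from $\theta''(t)\le4\kappa\theta''(v)$. For $z<v/2$ it follows from $t\theta''(t)\le\kappa v^2\theta''(v)/t$. Since the move is deep, we conclude that $z<y$ and $\delta(z,v)\le2\delta(z,y)$.

Let $\Delta=\sigma_r(y)-\sigma_r(z)$ and $t\in[z,y]$. If $t\sqrt{\theta''(t)}\le r$, then $\theta''(t)(t-z)\le r\sigma_r'(t)$.

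Otherwise $\sigma_r'(t)=\sqrt{\theta''(t)}$, and (2.4) gives $\sigma_r'\ge\sqrt{\theta''(t)}/(2\kappa)$ on $[(z+t)/2,t]$. Thus $\sqrt{\theta''(t)}(t-z)\le4\kappa\Delta$, that is, $\theta''(t)(t-z)\le4\kappa\Delta\,\sigma_r'(t)$.

Integrating over $[z,y]$ gives $\delta(z,y)\le r\Delta+4\kappa\Delta^2\le(r+2\sqrt\kappa\Delta)^2$, which proves **b**.

**c.** We may assume $z<y=e^{-M}v$. By the Cauchy–Schwarz inequality,
$$\Big(\int_z^y\sqrt{\theta''(t)}\,dt\Big)^2\le\int_z^y\theta''(t)(v-t)\,dt\int_0^y\frac{dt}{v-t}\le2e^{-M}\delta(v,z).\qquad■$$

## 3 Upper Bounds

### 3.1 A Length Estimate without the Triangle Inequality

Let $\Phi(j,k)\ge0$ be defined for $0\le j\le k\le N$. Suppose that $\Phi(k,k)=0$ and that $\Phi(j,k)$ is nonincreasing in $j$. Fix $\eta\in(0,1]$.

**Definition 3.1** A set of indices is a *chain* if $\Phi(j,k)>0$ for all its elements $j<k$, and
$$\Phi(j,m)-\Phi(k,m)\le\eta\,\Phi(j,k)$$
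for all its elements $j<k<m$.

**Lemma 3.1** *If no chain has $q$ elements, then*
$$\sum_{k=1}^N\Phi(k-1,k)\le(27/\eta)^{q-1}\max_k\Phi(0,k).$$

**Proof.** All intervals are intervals of integers. Put
$$\ell(s,e)=\sum_{s<k\le e}\Phi(k-1,k),\qquad R(s,e)=\max_{s\le k\le e}\Phi(s,k).$$
By monotonicity, $R(s,e)$ is the maximum of $\Phi$ over all pairs in $[s,e]$.

Say that a set $T$ *follows* $[s,e]$ if all its elements exceed $e$ and $\{k\}\cup T$ is a chain for every $k\in[s,e]$. The function $\psi_T(k)=\sum_{t\in T}\Phi(k,t)$ is then nonincreasing on $[s,e]$. We prove, by downward induction on $|T|$, that
$$\ell(s,e)\le(27/\eta)^{q-1-|T|}\big(R(s,e)+\psi_T(s)-\psi_T(e)\big).\tag{3.7}$$
The lemma is the case $T=\emptyset$. If $|T|=q-1$, then $T$ follows no interval and there is nothing to prove. So let $T$ follow $[s,e]$, write $\psi=\psi_T$, and let $C\ge1$ be the constant in (3.7) for sets with $|T|+1$ elements.

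Call $[s',e']\subset[s,e]$ *quiet* if
$$\psi(k)-\psi(e')<\tfrac\eta2R(k,e')\qquad(s'\le k<e').$$
We claim that a quiet interval satisfies
$$\ell(s',e')\le C\big(12R(s',e')+\psi(s')-\psi(e')\big).\tag{3.8}$$
On $[s',e'-1]$ the function $R(\cdot,e')$ is positive and nonincreasing. Partition this interval into the intervals
$$E_h=\{k:2^{h-1}<R(k,e')\le2^h\},\qquad h\in\mathbb Z.$$
For a nonempty $E_h=[\alpha,\beta]$, choose $m\in(\beta,e']$ with $\Phi(\beta,m)=R(\beta,e')$. For $k\in E_h$ we have $\Phi(k,m)>2^{h-1}\ge R(k,e')/2$. Therefore, for $t\in T$,
$$\Phi(k,t)-\Phi(m,t)\le\psi(k)-\psi(e')\le\eta\,\Phi(k,m).$$
The sets $\{k\}\cup T$ and $\{m\}\cup T$ are chains, so $\{k,m\}\cup T$ is a chain too. Thus $T\cup\{m\}$ follows $E_h$.

The numbers $R(\alpha,\beta)$, $\Phi(\alpha,m)$ and $\Phi(\beta,\beta+1)$ are at most $2^h$. The induction hypothesis gives
$$\ell(\alpha,\beta+1)\le C\big(3\cdot2^h+\psi(\alpha)-\psi(\beta)\big).$$
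The sum of $2^h$ over the nonempty $E_h$ is at most $4R(s',e')$. This proves (3.8).

Now put $e_0=e$. As long as possible, let $e_{i+1}$ be the largest $k\in[s,e_i-1]$ with $\psi(k)-\psi(e_i)\ge\frac\eta2R(k,e_i)$. The interval $[e_{i+1}+1,e_i]$ is quiet, so
$$\ell(e_{i+1},e_i)\le C\big(13R(e_{i+1},e_i)+\psi(e_{i+1})-\psi(e_i)\big)\le\frac{27C}\eta\big(\psi(e_{i+1})-\psi(e_i)\big).$$
When the process ends, the remaining interval $[s,e_i]$ is quiet and satisfies (3.8). Adding these bounds gives (3.7). ■

### 3.2 The Variation of a Self-Contracted Sequence

**Theorem 3.1** *Suppose that (2.4) holds on $(0,b]$ and that $I_2<\infty$. There is a constant $C$, depending only on $n$ and $\kappa$, such that every self-contracted sequence $x^0,\dots,x^N$ in $(0,b]^n$ satisfies, for all $r>0$,*
$$\sum_{k=1}^N\sqrt{D(x^k,x^{k-1})}\le C\Big(\max_k\sqrt{D(x^k,x^0)}+Nr+\sigma_r(b)\Big).$$

**Proof.** For $j\le k$ put $\rho(j,k)=\sqrt{D(x^k,x^j)}$. This is nonincreasing in $j$. Let $L$ be the maximum of $\sum_l\rho(k_{l-1},k_l)$ over all increasing lists of indices. It is finite, and it suffices to bound it. The number $M\ge1$, which defines deep moves, will be chosen at the end.

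*The total size of the deep moves.* For a coordinate $i$, let $S_i(k)$ be the maximum of
$$\sum_{l}\sqrt{\delta(x_i^{k_l},x_i^{j_l})}$$
over all families $0\le j_1<k_1\le j_2<k_2\le\dots\le k$ in which each move from $x_i^{j_l}$ to $x_i^{k_l}$ is deep. The empty family is allowed. Put $S=\sum_iS_i$. Each $S_i$ is nondecreasing, and
$$S(m)-S(k)\ge\sqrt{\delta(x_i^m,x_i^k)}\quad\text{if $k<m$ and the move from $x_i^k$ to $x_i^m$ is deep.}\tag{3.9}$$

A family has at most $N$ moves. Regrouping the terms and using Lemma 2.1 **c**, we get
$$\sum_l\big[\sigma_r(e^{-M}x_i^{j_l})-\sigma_r(x_i^{k_l})\big]\le\sigma_r(b)+\sum_{l\ge2}\big[\sigma_r(e^{-M}x_i^{j_l})-\sigma_r(x_i^{k_{l-1}})\big]\le\sigma_r(b)+2e^{-M/2}L.$$
By Lemma 2.1 **b**,
$$S(N)\le2nNr+3n\sqrt\kappa\,\big(\sigma_r(b)+2e^{-M/2}L\big).\tag{3.10}$$

*There is no long chain.* Define
$$\Phi(j,k)=\rho(j,k)+S(k)-S(j),\qquad\eta=\frac1{128\,n\kappa\sqrt M},\qquad q=2^{n2^n}+2.$$
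Suppose that a chain has $q$ elements. For $j<k<m$ in the chain,
$$\big[\rho(j,m)-\rho(k,m)\big]+\big[S(k)-S(j)\big]\le\eta\,\Phi(j,k),$$
and both brackets are nonnegative. Let $T$ be the chain without its largest element. Taking that element as $m$ shows that $0<\Phi(j,k)\le2\rho(j,k)$ for $j<k$ in $T$. Hence, for increasing pairs and triples in $T$,
$$S(k)-S(j)\le2\eta\,\rho(j,k),\qquad\rho(j,m)\le\rho(k,m)+2\eta\,\rho(j,k).\tag{3.11}$$

Colour each pair $j<k$ of $T$ by the set $\{i:x_i^k\ge x_i^j\}$ together with an index $i$ that maximizes $\delta(x_i^k,x_i^j)$. There are $n2^n$ colours. Attach to each element of $T$ the set of colours of the pairs ending at it. Since $|T|>2^{n2^n}$, two elements $k<m$ receive the same set. Thus there is $j<k$ in $T$ such that $(j,k)$ and $(k,m)$ have the same colour.

Write $P=\rho(j,k)>0$ and $Q=\rho(k,m)>0$. Every coordinate of $x^k$ lies between those of $x^j$ and $x^m$. Moreover, some coordinate $i$ has
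$$\delta(x_i^k,x_i^j)\ge P^2/n,\qquad\delta(x_i^m,x_i^k)\ge Q^2/n.$$
The move from $x_i^k$ to $x_i^m$ is not deep, since otherwise (3.9) and (3.11) would give $Q/\sqrt n\le2\eta Q$. Summing Lemma 2.1 **a** over the coordinates yields
$$\rho(j,m)^2-Q^2\ge\max\{P^2,\,16\eta PQ\}.$$
By (3.11), the left side is at most $4\eta PQ+4\eta^2P^2$, which is at most half of the right side. This is a contradiction.

*Conclusion.* Apply Lemma 3.1 to the restriction of $\Phi$ to a list of indices that attains $L$. With (3.10), we obtain
$$L\le(27/\eta)^{q-1}\Big(\max_k\rho(0,k)+2nNr+3n\sqrt\kappa\,\sigma_r(b)+6n\sqrt\kappa\,e^{-M/2}L\Big).$$
Since $q$ does not depend on $M$, the factor $(27/\eta)^{q-1}$ grows only like a power of $M$. We can therefore choose $M=M(n,\kappa)$ so that the coefficient of $L$ on the right is at most $1/2$. ■

### 3.3 Consequences for the Proximal Method

**Theorem 3.2** *Suppose that Assumptions A and B hold, that $d$ induces $D$, and that $I_2<\infty$. Let $\{x^k\}$ be a proximal sequence in $(0,b]^n$, with arbitrary positive parameters.*

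**a.** *$V_N\le C\Lambda_N$ for all $N\ge1$, where $C$ depends only on $\theta,n,b$ and $x^0$. In particular, the sequence converges.*

**b.** *If $1\le p<2$ and $I_p<\infty$, then $\sum_k\|x^k-x^{k-1}\|^p<\infty$.*

**c.** *If $d=D$, then $\sum_k\|x^k-x^{k-1}\|^2<\infty$.*

**Proof.** We may assume $b\ge1$. On $(0,b]$ the function $\theta''$ has a positive lower bound, so $\|x-y\|^2$ is at most a constant times $D(x,y)$. For $j\le k$,
$$D(x^k,x^j)\le\sup_{z\in(0,b]^n}D(z,x^0),$$
and this supremum is finite because $I_2<\infty$. Theorem 3.1, applied to subsequences, gives
$$V_N\le C_1\big(1+Nr+\sigma_r(1)\big)\qquad(N\ge1,\ r>0),\tag{3.12}$$
with $C_1=C_1(\theta,n,b,x^0)$.

**a.** Take $r^2=N^{-1}\int_0^{2^{-N}}t\theta''(t)\,dt$. Then $Nr+\sigma_r(1)\le2\Lambda_N$. Also $\Lambda_N\ge\int_{1/2}^1\sqrt{\theta''}>0$, so the bound follows. By the Cauchy–Schwarz inequality, $\Lambda_N=O(\sqrt N)$. A sequence that is not Cauchy has $V_{2N}\ge\varepsilon N$ for some $\varepsilon>0$ and all $N$. Hence $\{x^k\}$ converges.

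**b.** For $p=1$, use $\sigma_r(1)\le I_1$ and let $r\to0$ in (3.12).

Let $1<p<2$. If $N$ steps have length at least $4C_1r$, then $4C_1rN\le V_{2N}$. By (3.12), $N\le(1+\sigma_r(1))/(2r)$. Integrating this bound on the number of long steps, we see that $\sum_k\|x^k-x^{k-1}\|^p$ is at most a constant times
$$1+\int_0^\infty r^{p-2}\sigma_r(1)\,dr.$$
With $\mu(t)=t\sqrt{\theta''(t)}$, the integral equals
$$\int_0^1\int_0^\infty r^{p-2}\min\Big\{\mu(t),\frac{\mu(t)^2}r\Big\}\,dr\,\frac{dt}t=\Big(\frac1{p-1}+\frac1{2-p}\Big)I_p.$$

**c.** This is the usual Fejér argument. By (2.6) and Proposition 2.1,
$$D(x^k,x^{k-1})\le D(x^m,x^{k-1})-D(x^m,x^k)\qquad(k\le m).$$
Summing gives $\sum_{k\le m}D(x^k,x^{k-1})\le D(x^m,x^0)$, which is bounded in $m$. ■

**Remark 3.1** The function $t^2\theta''(t)$ is bounded on $(0,1]$. Hence $I_p<\infty$ with $p\le2$ already implies $I_2<\infty$.

**Remark 3.2** Parts **a** and **b** use only self-contractedness. They therefore apply to samples of a bounded trajectory of the Lotka–Volterra system of [2], discussed in [13, Remark 4.6]. That system is $x_i'=-\partial_if(x)/\theta''(x_i)$, where $\theta$ is a positive combination of $t^2$ and $t\log t$. For smooth quasiconvex $f$ and any later point $z$ of the trajectory, $\frac d{dt}D(z,x(t))=\langle\nabla f(x(t)),z-x(t)\rangle\le0$.

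## 4 Lower Bounds

Throughout this section Assumption B holds, $\theta'(0+)=-\infty$ and $d=D$. We write $h(x)=\sum_i\theta(x_i)$, so that $g^k=\lambda_k(\nabla h(x^{k-1})-\nabla h(x^k))$.

### 4.1 From Polygons to Objective Functions

**Definition 4.1** Let $\{P_j\}_{j\ge0}\subset\mathbb R^n_{++}$ be bounded, with edges $v_j=P_{j+1}-P_j\ne0$. It is an *admissible polygon* if for each $j$ there is $c_j>0$ such that
$$\langle\nabla^2h(\xi)v_j,\ P_m-P_{j+1}\rangle\ge c_j\tag{4.13}$$
for all $m\ge j+2$ and all $\xi$ whose coordinates lie between those of $P_j$ and $P_{j+1}$.

The next proposition turns such a polygon into a proximal sequence. Obtaining convexity from rapidly decreasing values is a known device; see [4] for a general smooth interpolation theorem in the plane.

**Proposition 4.1** *Let $\{P_j\}$ be an admissible polygon.*

**a.** *There are a convex $C^\infty$ function $f$ and parameters $\lambda_k\to0$ for which the proximal sequence starting at $P_0$ is $x^k=P_k$.*

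**b.** *For any positive parameters, there is a continuous quasiconvex $f$ for which $x^k=P_k$ is a proximal sequence.*

**c.** *For any positive parameters with $\sum1/\lambda_k=\infty$, there is a convex Lipschitz $f$ for which the proximal sequence starting at $P_0$ moves along the edges and visits every vertex in order.*

*In each case $f$ is finite and nonnegative on $\mathbb R^n$, and vanishes at every cluster point of the sequence.*

**Proof.** For convex $f$ the subproblems are strictly convex, so the proximal sequence is unique. It suffices in each case to check Definition 2.1.

**a.** Put $\nu_k=\nabla h(P_{k-1})-\nabla h(P_k)\ne0$. The mean value theorem in each coordinate and (4.13) give $\langle\nu_k,P_m-P_k\rangle\le-c_{k-1}$ for $m>k$. Choose a basis $\nu_{k,1},\dots,\nu_{k,n}$ with average $\nu_k$, so close to $\nu_k$ that
$$\langle\nu_{k,i},P_m-P_k\rangle\le-c_{k-1}/2\qquad(m>k).$$
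Let $\chi_k\ge0$ be convex and $C^\infty$, vanish on $(-\infty,-c_{k-1}/2]$, and satisfy $\chi_k'(0)=1$. Define $F_{k,i}(x)=\chi_k(\langle\nu_{k,i},x-P_k\rangle)$. Its gradient at $P_k$ is $\nu_{k,i}$. Its value and gradient vanish at $P_m$ for $m>k$.

We seek $f=\sum_{k,i}\alpha_{k,i}F_{k,i}$ with $0\le\alpha_{k,i}\le2\lambda_k/n$. Choose $\lambda_1,\lambda_2,\dots$ successively, tending to zero so fast that two properties hold, uniformly over all such coefficients:

- the series converges on compact sets, together with all its derivatives;
- for each $k$, the coordinates $e_{k,i}$ of $\sum_{m>k}\sum_l\alpha_{m,l}\nabla F_{m,l}(P_k)$ in the basis $\{\nu_{k,i}\}_i$ satisfy $|e_{k,i}|\le\lambda_k/n$.

For the second property, ask that index $m$ contribute at most $2^{k-m}\lambda_k/n$ for each $k<m$. This imposes finitely many conditions on each $\lambda_m$.

The equation $\nabla f(P_k)=\lambda_k\nu_k$ now reads $\alpha_{k,i}=\lambda_k/n-e_{k,i}$. Given $K$, set the coefficients with $k>K$ to zero and solve these equations for $k=K,K-1,\dots,1$. The solutions lie in the required intervals. A diagonal limit as $K\to\infty$ solves all the equations. Every $F_{k,i}$ vanishes at the cluster points of $\{P_j\}$, and hence so does $f$.

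**b.** Take $f$ and $\lambda_k$ from **a**, and let $\lambda_k'$ be the prescribed parameters. The values $f(P_k)$ decrease strictly to zero. Modify the identity in small disjoint neighbourhoods of these values. This gives a continuous function $G$ on $[0,\infty)$ with $G(0)=0$, smooth with positive derivative on $(0,\infty)$, and such that $G'(f(P_k))=\lambda_k'/\lambda_k$. The function $G\circ f$ is quasiconvex, and its gradient at $P_k$ is $\lambda_k'\nu_k$.

**c.** We choose integers $0=k_0<k_1<\cdots$ below. The function $\gamma_j(t)=\langle\nabla h(P_j+tv_j),v_j\rangle$ is strictly increasing on $[0,1]$. Put
$$s_j=\big(\gamma_j(1)-\gamma_j(0)\big)\Big/\sum_{k_j<k\le k_{j+1}}\lambda_k^{-1}.$$
For $k_j\le k\le k_{j+1}$, let $x^k=P_j+tv_j$, where $t$ solves
$$\gamma_j(t)=\gamma_j(0)+s_j\sum_{k_j<l\le k}\lambda_l^{-1}.$$
Then $x^{k_j}=P_j$. For $k_j<k\le k_{j+1}$, the vector $g^k=\lambda_k(\nabla h(x^{k-1})-\nabla h(x^k))$ satisfies $\langle g^k,v_j\rangle=-s_j$. By the mean value theorem,
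$$g^k=-s_j\frac{\nabla^2h(\xi)v_j}{\langle\nabla^2h(\xi)v_j,v_j\rangle}$$
for some $\xi$ as in Definition 4.1. Hence there is $B_j\ge1$, depending only on $\theta$ and the polygon, with
$$\|g^k\|\le B_js_j,\qquad\langle g^k,P_m-P_{j+1}\rangle\le-s_j/B_j\quad(m\ge j+2).$$

Let $R$ be the diameter of the polygon. Since $\sum1/\lambda_k=\infty$, a large $k_{j+1}$ makes $s_j$ as small as we wish. For $j\ge1$ we require
$$RB_js_j\le s_{j-1},\qquad s_j\le s_{j-1}/(2B_{j-1}).$$
Put $f_j=\sum_{l\ge j}s_l$, so that $f_{j+1}\le s_j/B_j$. For $k_j<k\le k_{j+1}$ define
$$a_k(x)=f_{j+1}+\langle g^k,x-P_{j+1}\rangle.$$
This affine function satisfies:

- $a_k(P_m)=f_m$ for $m=j,j+1$;
- $a_k(P_m)\le0$ for $m\ge j+2$;
- $a_k(P_m)\le f_{j+1}+s_{j-1}\le f_m$ for $m<j$.

The slopes $g^k$ are bounded, so $f=\max\{0,\sup_ka_k\}$ is convex and Lipschitz. By the three properties, $f=a_k$ on the edge $[P_j,P_{j+1}]$. Therefore $g^k\in\widehat\partial f(x^k)$. Finally, $0<f(x^k)\to0$. ■

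### 4.2 Oscillating Examples

Put $w_j=4^{-j}\theta''(2^{-j})$. By (2.4),
$$w_m\le\kappa w_j\quad(m\ge j),\qquad\frac{w_j}{4\kappa}\le t^2\theta''(t)\le\kappa w_j\quad(2^{-j-1}\le t\le2^{-j}).$$
Writing $\asymp$ for equality up to constant factors, we get
$$I_p\asymp\sum_{j\ge0}w_j^{p/2},\qquad\Lambda_N\asymp\sum_{j<N}\sqrt{w_j}+\Big(N\sum_{j\ge N}w_j\Big)^{1/2}.\tag{4.14}$$

All our polygons start at $(1,\dots,1)$ and lie in $(0,2]^n$, and the first coordinate of $P_j$ is $2^{-j}$. That coordinate contributes at least
$$\frac{\theta''(2^{-j})}\kappa\cdot2^{-j-1}\cdot2^{-j-2}=\frac{w_j}{8\kappa}$$
to the left side of (4.13). Hence such a polygon is admissible whenever
$$\sum_{i\ge2}\theta''(\xi_i)(v_j)_i(P_m-P_{j+1})_i\ge-\frac{w_j}{16\kappa}\tag{4.15}$$
for all $j,m,\xi$ as in Definition 4.1.

Let $B_-$ and $B_+$ be the minimum and maximum of $\theta''$ on $[1,2]$, and put $c_*=1/(16\kappa B_+)$. For $P_j=(2^{-j},u_j,1,\dots,1)$ with $u_j\in[1,2]$, condition (4.15) follows from
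$$|u_{j+1}-u_j|\cdot\sup_{m>j}|u_m-u_{j+1}|\le c_*w_j.\tag{4.16}$$

**Lemma 4.1** *Let $n\ge2$. There is $c=c(\theta)>0$ such that the following admissible polygons exist.*

**a.** *A polygon whose second coordinate lies in $[1,2]$ and changes by at least $c\sqrt{w_j}$ on edge $j$, for every $j$.*

**b.** *If $I_2<\infty$, for each $N\ge1$, a polygon with $V_N\ge c\Lambda_N$.*

**c.** *If $I_2=\infty$, a polygon whose vertices do not converge.*

**d.** *If $I_2=\infty$ and $n\ge3$, a polygon with $\sum_j\|v_j\|^p=\infty$ for every $p\ge1$.*

**Proof. a.** Put $\omega_j=\min_{i\le j}w_i$. This sequence is nonincreasing, and $w_j/\kappa\le\omega_j\le w_j$. Choose $a>0$ with $a^2\le\min\{c_*,1/w_0\}$. Let $u_j=1$ for even $j$ and $u_j=1+a\sqrt{\omega_j}$ for odd $j$.

All $u_m$ with $m\ge j$ lie in $[1,1+a\sqrt{\omega_j}]$, so (4.16) holds. Moreover,
$$|u_{j+1}-u_j|\ge a\sqrt{\omega_{j+1}}\ge\frac a{2\kappa}\sqrt{w_j}.$$

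**b.** Put $W=\sum_{j\ge N}w_j$. If $W\le4\kappa Nw_N$, then $\sqrt{NW}\le2\kappa\sum_{j<N}\sqrt{w_j}$, and the polygon of **a** suffices by (4.14).

Otherwise put $\tau^2=a'W/N$, where $a'=\min\{c_*/4,\ 1/\sum_{j\geq0}w_j\}$. Then $\tau\le1$. Keep $u_j=1$ for $j\le N$, and afterwards let $u$ move back and forth across $[1,1+\tau]$. Step $j$ has length $c_*w_j/\tau$, shortened if necessary to stop at an endpoint. Then (4.16) holds.

Give step $j$ the weight $w_j$. The unshortened steps of one crossing have total weight at most $\tau^2/c_*\le W/(4N)$. A shortened step has weight at most $\kappa w_N\le W/(4N)$. Thus every crossing, finished or not, has weight at most $W/(2N)$. The total weight is $W$, so at least $N$ crossings are finished. Hence
$$V_N\ge N\tau=\sqrt{a'NW}.$$
By (4.14), either this polygon or that of **a** has $V_N\ge c\Lambda_N$.

**c.** Use the same back and forth motion with $\tau=1$, starting at $j=0$. Since $\sum w_j=\infty$, every crossing is finished.

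**d.** If $w_j\not\to0$, the polygon of **a** suffices. Assume therefore that $t^2\theta''(t)\to0$ as $t\to0$. Since $I_2=\infty$, the function $t\theta''(t)$ is unbounded near zero.

We take $P_j=(2^{-j},u_j,y_j,1,\dots,1)$. The pair $(u,y)$ can traverse any segment in $(0,2]^2$ in finitely many steps that satisfy (4.15), whatever the later vertices in $(0,2]^n$ are. Indeed, $\theta''$ is bounded on the coordinate ranges of the segment. Steps of length up to a fixed multiple of $w_j$ are therefore allowed, and $\sum w_j=\infty$. We call this a *slow move*.

The polygon is built in stages $l=1,2,\dots$. In stage $l$, put $\varepsilon=4^{-l}$ and $K=2^{l^2}$. Choose $t_{K+1}\in(0,1]$ so small that
$$4\kappa\,t^2\theta''(t)\le B_-\varepsilon^2\qquad(0<t\le t_{K+1}).$$
Then choose $t_K,\dots,t_1$, in this order, with
$$0<t_i\le t_{i+1}/4,\qquad t_i\theta''(t_i)\,t_{i+1}\ge8\kappa B_+.$$

The stage begins with a slow move to $(1+2\varepsilon,t_1)$. For $i=1,\dots,K$ we then do the following.

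1. Jump in a single step from $(1+2\varepsilon,t_i)$ to $(1+\varepsilon,2t_i)$.
2. Move slowly to $(1+\varepsilon,t_{i+1})$.
3. Move slowly to $(1+2\varepsilon,t_{i+1})$ if $i<K$, and to $(1+\varepsilon/2,t_{K+1})$ if $i=K$.

In all later stages, $u\le1+\varepsilon/2$.

It remains to check (4.15) for jump $i$. For a later vertex with coordinates $(u,y)$, the left side of (4.15) is
$$\theta''(\xi_2)\,\varepsilon\,(1+\varepsilon-u)+\theta''(\xi_3)\,t_i\,(y-2t_i),$$
where $\theta''(t_i)/(4\kappa)\le\theta''(\xi_3)\le\kappa\theta''(t_i)$. Every later vertex falls into one of three cases.

- If $u\le1+\varepsilon$ and $y\ge2t_i$, both terms are nonnegative.
- If $y\ge t_{i+1}$, the first term is at least $-B_+$. The second is at least $t_i\theta''(t_i)t_{i+1}/(8\kappa)\ge B_+$.
- If $u\le1+\varepsilon/2$, the first term is at least $B_-\varepsilon^2/2$. The second is at least $-2\kappa t_i^2\theta''(t_i)\ge-B_-\varepsilon^2/2$.

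So the polygon is admissible. Its jumps give $\sum_j\|v_j\|^p\ge\sum_l2^{l^2}4^{-lp}=\infty$. ■

### 4.3 Sharpness Results

**Theorem 4.1** *Suppose that Assumption B holds, $\theta'(0+)=-\infty$, $d=D$ and $n\ge2$. There are proximal sequences in $(0,2]^n$, starting at $(1,\dots,1)$, with the following properties.*

**a.** *If $I_2<\infty$, then for each $N$ one of them has $V_N\ge c(\theta)\Lambda_N$.*

**b.** *If $I_1=\infty$, one of them has infinite length.*

**c.** *If $I_2=\infty$, one of them does not converge.*

*In each case $f$ is convex and problem (1.1) has a solution. We may take $f$ of class $C^\infty$ with suitable $\lambda_k\to0$. Alternatively, for any prescribed parameters with $\sum1/\lambda_k=\infty$, we may take $f$ Lipschitz.*

**Proof.** Apply Proposition 4.1 **a** or **c** to the polygons of Lemma 4.1 **b**, **a** and **c**, respectively, and use (4.14). Inserting points on the edges decreases neither $V_N$ nor the length, and it cannot restore convergence. ■

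**Theorem 4.2** *Suppose that Assumption B holds, $\theta'(0+)=-\infty$ and $d=D$. Let $p\ge1$ and $n\ge2$, with $n\ge3$ if $p>2$. The following are equivalent.*

**i.** *$I_{\min\{p,2\}}<\infty$.*

**ii.** *For every $f$ satisfying Assumption A and all positive parameters, every bounded proximal sequence has $\sum_k\|x^k-x^{k-1}\|^p<\infty$.*

**iii.** *The same conclusion holds whenever $f$ is nonnegative, convex and $C^\infty$, problem (1.1) has a solution, and $\lambda_k\to0$.*

**Proof.** Theorem 3.2 and Remark 3.1 show that **i** implies **ii**, and **iii** is a special case of **ii**. Suppose that **i** fails. If $p\le2$, take the polygon of Lemma 4.1 **a** and use (4.14). If $p>2$, take that of Lemma 4.1 **d**. In both cases Proposition 4.1 **a** gives a counterexample to **iii**. ■

To see the whole range of behaviour, consider for $\beta\ge0$ the kernels with
$$\theta_\beta''(t)=1+\frac1{t^2\log^\beta(e+1/t)}.$$
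They satisfy Assumption B and $\theta_\beta'(0+)=-\infty$, and they have $w_j\asymp(j+1)^{-\beta}$. For $n\ge2$ our results give the following table.

| Range of $\beta$ | Worst-case order of $V_N$ | Steps of bounded sequences are always $p$-summable | Bounded sequences always converge |
|---|---|---|---|
| $\beta>2$ | $1$ | for all $p\ge1$ | yes |
| $\beta=2$ | $\log(N+1)$ | exactly for $p>1$ | yes |
| $1<\beta<2$ | $N^{1-\beta/2}$ | exactly for $p>2/\beta$ | yes |
| $0\le\beta\le1$ | $N$ | for no $p$, if $n\ge3$ | no |

**Remark 4.1** For $\beta>1$, the pair $(D,D)$ belongs to the class $\mathcal F_+(\mathbb R^n_+)$ of [13, Definition 4.2]. Conditions (Iiv) and (Ivi) there follow from $D(x,y)\ge\|x-y\|^2/2$. Conditions (Iiii) and (Ivii) hold because $\delta(0,y)=\int_0^yt\theta_\beta''(t)\,dt$ is finite and tends to zero with $y$. The first three rows of the table therefore lie within the convergence theory of [13].

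The proof of [13, Theorem 4.5] shows that $g_i^k\to0$ for the coordinates that are positive at the limit. For the kernels of the third row we can give the exact rate of the best iterate.

**Corollary 4.1** *Let $d=D$ and $\theta=\theta_\beta$, with $1<\beta<2$. Suppose that Assumption A holds and that $\{\lambda_k\}$ is bounded. Then every bounded proximal sequence, with limit $\bar x$, satisfies*
$$\min_{1\le k\le N}\ \sum_{i:\,\bar x_i>0}|g_i^k|=O(N^{-\beta/2}).$$
*For $n\ge2$ and $\lambda_k\equiv1$, there are a continuous quasiconvex function and a bounded proximal sequence for which the left side is at least $cN^{-\beta/2}$ for all $N$, with $c>0$.*

**Proof.** If $\bar x_i>0$, then $\{x_i^k\}$ stays in a compact subset of $(0,\infty)$. Hence $|g_i^k|\asymp\lambda_k|x_i^k-x_i^{k-1}|$. The minimum is therefore $O(V_N/N)$, and Theorem 3.2 **a** gives the upper bound. For the lower bound, apply Proposition 4.1 **b** to the polygon of Lemma 4.1 **a**. Then $\bar x_2\ge1$, and $|g_2^k|$ is at least a constant times $\sqrt{w_{k-1}}\asymp k^{-\beta/2}$. ■

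## 5 Conclusion and Some Discussion

For separable Bregman distances satisfying Assumption B, the behaviour of $t^2\theta''(t)$ near zero determines how far the convergence theorem of [13] can be improved. The condition $I_2<\infty$ is necessary and sufficient for the convergence of all bounded sequences, and $I_1<\infty$ plays the same role for finite length. Between these two thresholds the worst-case variation has the order of $\Lambda_N$. These statements hold in every fixed dimension $n\ge2$, and restricting to convex functions does not change them.

Several questions remain. The constant in Theorem 3.1 grows very fast with $n$, and we have not tried to optimize it. We do not know how far Assumption B can be weakened. Theorem 4.2 leaves out the case $n=2$, $p>2$. Finally, our $C^\infty$ examples use parameters tending to zero, while the convex examples for prescribed parameters are only Lipschitz. We have not obtained both properties in one example.
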